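# On the Maximum Volume Ellipsoid of a Random Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, as $n\to\infty$, the maximum-volume ellipsoid inscribed in a polytope bounded by $m$ independent, uniformly random tangent hyperplanes of the unit sphere in $\Re^n$. The polytope is not symmetric, so the center is part of the unknown. When $m/n\to\alpha>2$, three scalar equations give the limits of the normalized log-volume, the normalized distance of the center from the origin, and the fraction of facets touched. When $n\sqrt{\ln n}\le m=o(n^2)$, we estimate every multiplier and find two sharp thresholds: the ellipsoid begins to touch all facets at $m=2n\ln n$ and ceases to do so at $m=n^2/(8\ln n)$. In this second range we also give an iteration that costs $O(mn^2)$ operations per step and, with probability tending to one, converges linearly with a ratio tending to zero.

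## 1 Introduction

The maximum volume ellipsoid (MaxVE) problem asks for the largest ellipsoid inside a polytope given by $m$ inequalities in $\Re^n$. By John's theorem [12], the solution is determined by at least $n+1$ and at most $n(n+3)/2$ points of contact. Gruber [10] showed that the upper value is attained for most convex bodies, in the sense of Baire category.

Khachiyan and Todd [13] and Anstreicher [1], among others, gave algorithms with worst-case cost $m^{3.5}$ up to logarithmic factors. Zhang and Gao [23] eliminated the matrix variable from the optimality conditions and obtained a complementarity system in the center and $m$ multipliers. Their primal-dual method for this system is still used as a benchmark [17]. The elimination pays when $m$ is well below $n^2$, but each iteration factors a dense $m\times m$ matrix. Their largest test problems are random, with $m/n$ between 2.4 and 8.

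We ask what the solution of the Zhang–Gao system looks like on random data with $m=o(n^2)$. How large is the ellipsoid, and where is its center? Do most multipliers vanish, as they do in a linear program with $m\gg n$, so that an active-set strategy such as that of [18] could shrink the dense matrix? Is that matrix needed at all? We use a dense, rotation-invariant model in place of the sparse one in [23].

The closest probabilistic work that we know concerns ellipsoid fitting, which asks whether *some* ellipsoid centered at the origin passes through $m$ Gaussian points. Bandeira, Maillard, Mendelson and Paquette [3] gave one of the proofs that such an ellipsoid exists for $m\le n^2/C$, and the threshold $n^2/4$ was recently established in [6, 14, 15]. Our question concerns one particular ellipsoid, whose center is free. The free center is responsible for the missed facets in Theorem 1 and for the first threshold in Corollary 1.

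Ardeshir, Sanford and Hsu [2] found an analogous threshold at which all constraints of a support vector machine become active. On the algorithmic side, Cohen, Cousins, Lee and Yang [4] gave an iteration with $O(mn^2)$ cost per step. It applies to all symmetric polytopes and takes $O(\delta^{-1}\ln(m/n))$ steps for accuracy $\delta$.

Our proofs use Gordon's comparison theorem [9] and its convex converse [19], a kernel matrix estimate from [3], and the leave-one-out method of high-dimensional regression [8].

Section 2 describes the problem and the model. Section 3 treats the case where $m/n$ has a finite limit, and Section 4 treats larger $m$ and presents the algorithm. Section 5 contains concluding remarks.

We close with notation. The vector of all ones is $e$, $Y=\mathrm{Diag}(y)$, "$\circ$" is the Hadamard product, and $t_\pm=\max(\pm t,0)$. The matrix $A_J$ consists of the rows of $A$ indexed by $J$. We write $\|\cdot\|$ for the Euclidean, spectral or $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The *law* of a vector is the empirical distribution of its entries, and $d_2$ is the quadratic Wasserstein distance. The variable $Z$ is standard normal, with distribution function $\Phi$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one.

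## 2 The Problem and the Random Model

Let $a_1,\dots,a_m$ be independent and uniform on the unit sphere of $\Re^n$, let $A$ have rows $a_i^T$, and let
$$\mathcal P=\{v\in\Re^n: Av\le e\}.$$
Almost surely every inequality defines a facet. By Wendel's theorem [22], $\mathcal P$ is w.h.p. bounded if $\liminf m/n>2$ and w.h.p. unbounded if $\limsup m/n<2$.

Let $\{x^*+E^*v:\|v\|\le1\}$, with $E^*\succ0$, be the maximum volume ellipsoid in $\mathcal P$. Put
$$h_i(y)=\big(a_i^T(A^TYA)^{-1}a_i\big)^{1/2},\qquad\text{so that}\quad \sum_i y_ih_i(y)^2=n .$$
Zhang and Gao [23] write the necessary and sufficient optimality conditions as
$$A^TYh(y)=0,\qquad Ax+h(y)+z=e,\qquad Yz=0,\qquad y,z\ge0, \tag{1}$$
with $E=(A^TYA)^{-1/2}$. For $m\le n(n+1)/2$ the matrices $a_ia_i^T$ are almost surely linearly independent, so the multiplier $y^*$ is unique. We set $s^*=e-Ax^*$. Facet $i$ is *touched* if $z_i^*=0$ and *missed* otherwise.

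We need two standard facts [12, 20]. First, the ellipsoid dilated by $n$ about its center contains $\mathcal P$, and hence the origin. This gives $s_i^*\ge1/(n+1)$. Second, for $s>0$,
$$2\max\{\ln\det E:\|Ea_i\|\le s_i\ \forall i\}=\min_{y\ge0}f_s(y),\qquad f_s(y):=\sum_i y_is_i^2-\ln\det(A^TYA)-n. \tag{2}$$
For $s=s^*$ the two extrema are attained at $E^*$ and $y^*$.

## 3 Polytopes with Proportionally Many Facets

In this section $m/n\to\alpha\in(2,\infty)$. Define the convex function
$$\varphi(s)=\tfrac12(s^2-1)-\ln s\quad(0<s\le1),\qquad \varphi(s)=0\quad(s\ge1),\qquad\varphi(s)=\infty\quad(s\le 0).$$
Given $q,r,\lambda>0$, let $T=1+qZ$ and let $S$ be the unique positive solution of
$$S-T=\lambda\,(1/S-S/r^2)_+ . \tag{3}$$
Then $S$ is a strictly increasing function of $T$, and $S<r$ exactly when $T<r$. The main result of this section is the following.

**Theorem 1 (Limit of the Solution).** *For every $\alpha>2$ the system*
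$$\alpha\,\mathbb E(1-S^2/r^2)_+=1,\qquad \alpha\,\mathbb E(S-T)^2=q^2,\qquad \alpha\,\mathbb E[Z(S-T)]=-q \tag{4}$$
*has a unique positive solution $(q,r,\lambda)$. If $m/n\to\alpha$, then the following limits hold in probability:*

1. *$n^{-1}\ln\det E^*\to\ln r-\alpha\,\mathbb E\varphi(S/r)$ and $\|x^*\|/\sqrt n\to q$;*
2. *the empirical distribution of the pairs $(s_i^*,y_i^*)$ tends weakly to the law of $\big(S,(S^{-2}-r^{-2})_+\big)$;*
3. *the fraction of facets touched tends to $\Phi((r-1)/q)$.*

*The last limit lies strictly between $1/2$ and $1$, and it tends to $1/2$ as $\alpha\downarrow2$.*

Thus near $m=2n$ the ellipsoid touches only about $n$ facets, the fewest that John's theorem permits.

Throughout the proof we obtain $A$ by normalizing the rows of an $m\times n$ standard Gaussian matrix $\Gamma$. W.h.p. all row norms of $\Gamma$ are $(1+o(1))\sqrt n$, and $\|\Gamma\|\le3\sqrt m$.

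### 3.1 A Separable Formulation

We first replace $\ln\det(A^TYA)$ by a function that does not involve $A$, namely
$$\Lambda(y)=\inf_{r>0}\Big\{\sum_i\ln(1+r^2y_i)-n\ln r^2-n\Big\}.$$
The approximation must be uniform in $y$, because $y^*$ depends on $A$.

**Lemma 1.** *The following hold w.h.p., with errors uniform in $y$.*

1. *$\ln\det(A^TYA)\le\Lambda(y)+o(n)$ for all $y\ge0$.*
2. *$\ln\det(A^TYA)\ge\Lambda(y)-o(n)$ for all $y\in[n^{-3},n^3]^m$.*
3. *For fixed $\gamma>0$, $A_J^TA_J\succeq c(\gamma,\alpha) I$ whenever $|J|\ge(1+\gamma)n$.*

*Proof.* Let $l=\lceil\sqrt n\rceil$ and $k=2l$. The determinant of $\Gamma_J^T\Gamma_J$ is distributed as a product of independent variables $\chi_j^2$ with $|J|-n<j\le|J|$. We have $\mathbb E(\chi_j^2)^l\le(j+k)^l$ and, for $j>k$, $\mathbb E(\chi_j^2)^{-l}\le(j-k)^{-l}$.

By Markov's inequality, the determinant exceeds $3^{m/l}(n+k)!$ with probability at most $3^{-m}$ when $|J|=n$. It is below $3^{-m/l}n!$ with probability at most $3^{-m}$ when $|J|=n+k$. There are $2^m$ sets $J$, so w.h.p.
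$$\det(A_J)^2\le\exp(-n+o(n))\ \ (|J|=n),\qquad \det(A_K^TA_K)\ge\exp(-n-o(n))\ \ (|K|=n+k).$$

Write $y^J=\prod_{i\in J}y_i$ and $P_j(y)=\sum_{|J|=j}y^J$. The first statement follows from the Cauchy–Binet formula and the inequality $r^{2n}P_n(y)\le\prod_i(1+r^2y_i)$.

For the second statement, the same formula gives
$$\sum_{|K|=n+k}y^K\det(A_K^TA_K)=\sum_{|J|=n}y^J\det(A_J)^2P_k(y_{J^c})\le(mn^3)^k\det(A^TYA).$$
Also $\binom{n+k}{k}P_{n+k}(y)=\sum_{|J|=n}y^JP_k(y_{J^c})\ge n^{-3k}P_n(y)$. Hence $\det(A^TYA)\ge\exp(-n-o(n))P_n(y)$.

Choose $r$ so that the numbers $r^2y_i/(1+r^2y_i)$ sum to $n$. Then $r^{2n}P_n(y)/\prod_i(1+r^2y_i)$ is the probability that a sum of independent Bernoulli variables equals its mean $n$. An integer mean of such a sum is a mode [5], so this probability is at least $1/(m+1)$. This proves the second statement.

Finally, with $d=|J|-n+1$, the least singular value of $\Gamma_J$ is below $t$ with probability at most $(3t\sqrt m/d)^d$ [11, Proposition A.3]. For $t=c\sqrt n$ with $c$ small, this is at most $3^{-m}$. A union bound proves the third statement. □

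For $s>0$ define
$$\Psi(s)=\max_{r>0}\Big\{n\ln r-\sum_i\varphi(s_i/r)\Big\}.$$
The maximizer $r(s)$ is the unique $r$ for which the numbers $\sigma_i=(1-s_i^2/r^2)_+$ sum to $n$. The function $v\mapsto\varphi(\exp v)$ is convex, with derivative $-(1-\exp 2v)_+$. Summing its tangent inequalities gives
$$\Psi(s')\le\Psi(s)+\sum_i\sigma_i\ln(s_i'/s_i). \tag{5}$$
Hence $\Psi$ is concave. It is also nondecreasing, and $\Psi(ts)=\Psi(s)+n\ln t$.

We shall use the defect
$$D(y;s,r)=ys^2-\ln(1+r^2y)+2\varphi(s/r).$$
As a function of the scalar $y\ge0$ it is strictly convex. Its minimum is $0$, attained at $y=(s^{-2}-r^{-2})_+$.

**Lemma 2.** *W.h.p., uniformly over $s>0$ and $y\ge0$,*
$$f_s(y)\ge2\Psi(s)+\sum_iD(y_i;s_i,r(s))-o(n). \tag{6}$$
*Moreover, $\min_{y\ge 0} f_s(y)\le2\Psi(s)+o(n)$ uniformly over $s\in[1/(n+1),n]^m$.*

*Proof.* Inequality (6) is Lemma 1(1) with the choice $r=r(s)$ in $\Lambda$.

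For the second claim let $\bar y_i=(s_i^{-2}-r^{-2})_+$, again with $r=r(s)$. Then $\sum_i r^2\bar y_i/(1+r^2\bar y_i)=n$. The expression defining $\Lambda(\bar y)$ is convex in $\ln r$, so its infimum is attained at this $r$. Apply Lemma 1(2) to $y=\bar y+n^{-3}e$, and use $\Lambda(y)\ge\Lambda(\bar y)$ and $n^{-3}\|s\|^2\le m/n$. □

### 3.2 Existence and Uniqueness for the Limit Problem

For a random variable $S$ put $\psi(S)=\sup_{r>0}\{\ln r-\alpha\mathbb E\varphi(S/r)\}$. Where $\psi$ is finite, the properties of $\Psi$ above hold for it, with $n$ replaced by $1$ and sums by $\alpha\mathbb E$. Consider the problem
$$\psi^*=\sup\big\{\psi(S):\ S\ge0,\ \ \sqrt\alpha\,\|S-1-qZ\|\le q\big\} \tag{7}$$
over numbers $q$ and square-integrable functions $S$ of $Z$.

By monotone rearrangement, a law on $[0,\infty)$ is that of an $S$ feasible with $q$ exactly when its $d_2$-distance from $N(1,q^2)$ is at most $q/\sqrt\alpha$. For every law on $[0,\infty)$ this distance is at least
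$$\|(1+qZ)_-\|\ge q/\sqrt2-1. \tag{8}$$
Since $\alpha>2$, the feasible values of $q$ are bounded.

**Lemma 3.** *Problem (7) has a unique maximizer $(S,q)$. It is given by (3) and the unique positive solution of (4). Moreover, $r>1$, and $(r-1)/q\to0$ as $\alpha\downarrow2$.*

*Proof.* Along a maximizing sequence, $q$ and $\mathbb ES^2$ are bounded. The maximizing value of $r$ satisfies $\ln r\ge\psi(S)$ and $1\ge\alpha(1-\mathbb ES^2/r^2)$, so it stays in a compact subset of $(0,\infty)$. Pass to a subsequence along which $q$, $r$ and the law of $S$ converge. Both $d_2$ and $\mathbb E\varphi(S/r)$ are lower semicontinuous under weak convergence, so the limit is a maximizer.

Let $\bar Z$ be a symmetric truncation of $Z$, and let $b>0$, chosen so that $\|\bar Z+b-Z\|<\alpha^{-1/2}$. For small $q^\circ>0$, the variable $S^\circ=1+q^\circ(\bar Z+b)$ is at least $1/2$ and satisfies the constraint strictly. With $r$ fixed at its optimal value for $S=1$, the objective has derivative $b$ in $q^\circ$ at zero. Hence $\psi^*>\psi(1)>0$. Every maximizer therefore has $q>0$ and $r>\exp\psi(1)>1$.

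With its own $r$ fixed, a maximizer $(S,q)$ minimizes the convex functional $\mathbb E\varphi(S/r)$ under one convex constraint that has a Slater point. The first equation of (4) holds by the choice of $r$, so this minimum is positive. The unconstrained minimum is zero. Hence the Lagrange multiplier is positive and the constraint is tight, which is the second equation of (4). Stationarity in $q$ is the third equation. Stationarity under bounded perturbations of $S$ supported on $\{S>1/k\}$, for $k=1,2,\dots$, gives (3).

Conversely, take any positive solution of (4) and any feasible $(S',q')$. Then $\mathbb E[(S-T)(S-1)]=0$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[(S-T)(S'-1)]=\mathbb E[(S-T)(S'-1-q'Z)]-qq'/\alpha\le0 .$$
Put $\sigma=(1-S^2/r^2)_+=S(S-T)/\lambda$. By (5),
$$\psi(S')-\psi(S)\le\alpha\mathbb E[\sigma\ln(S'/S)]\le\frac\alpha\lambda\,\mathbb E[(S-T)(S'-S)]\le0 .$$
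Equality forces $S'=S$ on $\{S<r\}$ and $S'-1=(q'/q)(S-1)$. Since $S$ has no atoms, $q'=q$ and $S'=S$. This proves both uniqueness claims.

Finally, let $\alpha\downarrow2$ and put $V=(S-T)/q\ge0$. By (4), $\|V-Z_-\|^2\le1/2-1/\alpha\to0$. Hence $(S-1)/q=Z+V\to Z_+$ in $L^2$. Suppose that $(r-1)/q\ge c$ along a sequence. We may assume $1/r\to t\in[0,1)$ and $q/r\to t'<\infty$, so that $S/r\to t+t'Z_+$.

If $t>0$, then (3) makes the limit of $V$ constant on $\{Z<0\}$, contrary to $V\to Z_-$. If $t=0$, then $1/\alpha=\mathbb E\sigma\to\mathbb E(1-t'^2Z_+^2)_+>1/2$, which is also impossible. □

### 3.3 Convergence to the Limit

We use the following case of the Gaussian min-max theorem [9, 19], obtained by writing a norm as a maximum over the unit ball. Let $\mathcal X\subset\Re^n$ and $\mathcal K\subset\Re^m$ be compact, let $\zeta\in\Re^m$ and $\zeta'\in\Re^n$ be independent standard Gaussian vectors, and put
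$$\Delta=\min_{x\in\mathcal X,\,w\in\mathcal K}\|\Gamma x-w\|,\qquad \Delta'=\min_{x\in\mathcal X,\,w\in\mathcal K}\big(\big\|\,\|x\|\zeta-w\big\|+x^T\zeta'\big)_+ .$$
Then $\mathbb P(\Delta=0)\le2\mathbb P(\Delta'=0)$. If both sets are convex, then also $\mathbb P(\Delta>0)\le2\mathbb P(\Delta'>0)$.

The first part of the next lemma is the outer bound of Montanari and Zhou [16].

**Lemma 4.** *W.h.p., for all $x\in\Re^n$, the law of $e-Ax$ is within $d_2$-distance $q_x(\alpha^{-1/2}+o(1))$ of $N(1,q_x^2)$, where $q_x=\|x\|/\sqrt n$. Moreover, w.h.p. $\ln\det E^*\ge n\psi^*-o(n)$.*

*Proof.* Fix a small $\delta>0$. Let $\mathcal X$ be the unit sphere. Let $\mathcal K$ consist of the vectors of norm at most $3\sqrt m$ whose laws are at distance at least $\alpha^{-1/2}+\delta$ from $N(0,1)$. W.h.p. every $w\in\mathcal K$ satisfies $\|\zeta-w\|\ge\sqrt m(\alpha^{-1/2}+\delta/2)>\|\zeta'\|$. Hence $\Delta>0$ w.h.p. Since $\|A-\Gamma/\sqrt n\|=o(1)$, the first claim follows.

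For the second claim let $(S_\delta,q_\delta)=(1-\delta)(S,q)+\delta(S^\circ,q^\circ)$, with the points from the proof of Lemma 3. This pair is strictly feasible, and $\psi(S_\delta)\ge\psi^*+\ln(1-\delta)$. Write $S_\delta=F(Z)$, where $F\ge\delta/2$ has at most linear growth. Take the convex sets
$$\mathcal X=\{x:\|x\|\le q_\delta\},\qquad \mathcal K=\{s-e:\ s\in[\delta/2,n]^m,\ \Psi(s)\ge n(\psi^*-2\delta)\}.$$
Apply $F$ to $\zeta$ entrywise. By the law of large numbers, w.h.p. $F(\zeta)-e\in\mathcal K$ and $\|F(\zeta)-e-q_\delta\zeta\|<q_\delta\|\zeta'\|$. The choice $x=-q_\delta\zeta'/\|\zeta'\|$ then gives $\Delta'=0$.

So w.h.p. some $x$ has $\Gamma x\in\mathcal K$. The slack vector $e+\sqrt nAx$ of the point $-\sqrt n\,x$ agrees with $e+\Gamma x$ entrywise, up to factors $1+o(1)$. By (2) and (6), $\ln\det E^*\ge n(\psi^*-2\delta)-o(n)$. □

*Proof of Theorem 1.* Lemma 3 gives the statements about (4) and about the value of $\Phi((r-1)/q)$. For the rest we work on the events of Lemmas 1, 2 and 4.

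Lemma 4 and (8) give $\|x^*\|\le C\sqrt n$, so $s^*\in[1/(n+1),n]^m$. By Lemma 2,
$$\Psi(s^*)=\ln\det E^*+o(n)\ge n\psi^*-o(n).$$
The compactness argument in Lemma 3 now applies to the law of $s^*$, to $q_{x^*}$ and to $r(s^*)$. Every limit point maximizes (7). Hence these three quantities converge to the law of $S$, to $q$ and to $r$, and $\Psi(s^*)/n\to\psi^*$. This proves statement 1.

Since $f_{s^*}(y^*)=2\Psi(s^*)+o(n)$, inequality (6) becomes
$$\sum_iD(y_i;s_i^*,r(s^*))\le f_{s^*}(y)-f_{s^*}(y^*)+o(n)\qquad(y\ge0). \tag{9}$$
Take $y=y^*$. For $(s,r)$ in a compact subset of $(0,\infty)^2$, the defect is bounded away from zero outside any fixed neighborhood of its minimizer. Statement 2 follows, and so at least $m\,\mathbb P(S<r)-o(n)$ facets are touched.

It remains to exclude many touched facets with very small multipliers. The first equation of (4) gives $\alpha\mathbb P(S<r)>1$. By statement 2, for some $\gamma>0$ at least $(1+\gamma)n$ entries of $y^*$ exceed $\gamma$. Lemma 1(3) then gives $\|E^*\|\le C$.

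Fix $\eta,\theta>0$. Let $J$ be the set of touched facets with $s_i^*\ge r+\eta$, and obtain $y$ from $y^*$ by adding $\theta$ to the entries in $J$. The matrix $H=E^*A_J^TA_JE^*$ has norm at most $C$ and trace $\sum_{i\in J}(s_i^*)^2$. Hence
$$f_{s^*}(y)-f_{s^*}(y^*)=\theta\,\mathrm{tr}H-\ln\det(I+\theta H)\le C\theta^2n .$$
Each $i\in J$ contributes at least $\theta((s_i^*)^2-r(s^*)^2)\ge\theta\eta$ to the left side of (9). Thus $|J|\le C\theta n/\eta+o(n)$. Since $\theta$ is arbitrary, $|J|=o(n)$. Since $\eta$ is arbitrary and $S$ has no atom at $r$, the touched fraction tends to $\mathbb P(S<r)=\Phi((r-1)/q)$. □

## 4 Polytopes with Many Facets

In this section we assume
$$n\sqrt{\ln n}\le m=o(n^2), \tag{10}$$
and we put
$$\alpha=\frac mn,\qquad \epsilon^2=\frac nm+\frac{2m}{n^2},\qquad \xi_i=\sum_{j\ne i}\Big(\frac nm\,a_i^Ta_j+(a_i^Ta_j)^2-\frac1n\Big).$$
Then $\epsilon\to0$, and $\xi_i$ has variance $(1+o(1))\epsilon^2$. The linear terms of $\xi_i$ will come from the center of the ellipsoid, and the quadratic terms from its shape.

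**Theorem 2 (Multipliers and Missed Facets).** *Assume (10), fix $\delta\in(0,1)$, and let $N$ be the number of missed facets. Then w.h.p.:*

1. *$\max_i|\alpha y_i^*-(1-\xi_i)_+|\le C\sqrt\epsilon\,(1+\epsilon^2\ln m)$;*
2. *$N\le\#\{i:y_i^*=0\}\le m\exp\big(-(1-\delta)/(2\epsilon^2)\big)$;*
3. *$N\ge m\exp\big(-(1+\delta)/(2\epsilon^2)\big)$, provided that this bound tends to infinity.*

**Corollary 1 (Two Thresholds).** *Assume (10) and fix $\delta\in(0,1)$. W.h.p. every facet is touched if*
$$(2+\delta)\,n\ln n\le m\le\frac{n^2}{(8+\delta)\ln n}.$$
*W.h.p. some facet is missed if $m\le(2-\delta)n\ln n$ or $m\ge n^2/((8-\delta)\ln n)$.*

*Proof.* In the first case $\limsup2\epsilon^2\ln m<1$. In the other two, $\liminf2\epsilon^2\ln m>1$. Apply Theorem 2 with a sufficiently small parameter. □

We prove Theorem 2 by constructing the solution of (1) with an iteration.

### 4.1 An Algorithm without the Dense System

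Define a linear map on symmetric matrices, and its adjoint, by
$$\mathcal L(X)_i=a_i^TXa_i-\mathrm{tr}(X)/n,\qquad \mathcal L^*(y)=A^TYA-(e^Ty/n)I .$$
Let $B=[A,\ e/\sqrt n]$ and $\kappa=\sqrt\epsilon$. To *clip* a vector to an interval is to project each entry onto that interval.

**Algorithm 1.** *Start from $w=e/\alpha$ and $x=0$, and repeat the following steps.*

**Step 1.** *Let $y$ be $w$ clipped to $[0,\kappa]$, let $t$ be $Ax$ clipped to $[-\kappa,\kappa]$, and set $u=y-y\circ t$.*

**Step 2.** *Form $M=A^TYA+(1-e^Tu/n)I$ and $G=y+\mathcal L(M^{-1})-t\circ t$.*

**Step 3.** *Solve $B^TB\,\tilde x=(0,\sqrt n)+B^T(w-u-G)$, and write $\tilde x=(2x^+,\sqrt n\,\tau)$.*

**Step 4.** *Set $w^+=G+B\tilde x$ and replace $(w,x)$ by $(w^+,x^+)$.*

An iteration costs $O(mn^2)$ operations, against $O(m^3)$ in [23]. At a fixed point,
$$w=G+2Ax+\tau e,\qquad A^Tu=0,\qquad e^Tu=n. \tag{11}$$

**Theorem 3 (Convergence).** *Assume (10). W.h.p. Algorithm 1 is well defined, and its iterates satisfy*
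$$\|y^k-y^*\|+\|x^k-x^*\|\le\sqrt n\,(C\sqrt\epsilon)^k\qquad(k\ge0).$$

In particular, if $n^{1+\gamma}\le m\le n^{2-\gamma}$ for a fixed $\gamma>0$, then any fixed inverse-polynomial accuracy is reached in a bounded number of iterations.

### 4.2 Probabilistic Estimates

Let $\rho=\epsilon\sqrt m/\alpha$. We often use the relations
$$\alpha^{-1/2}\le\epsilon,\qquad \sqrt m/n\le\epsilon,\qquad\rho\ge1,\qquad\rho\sqrt m/n=\epsilon,\qquad\sqrt\alpha\,\rho=\epsilon\sqrt n .$$
We shall also run the algorithm with one row of $A$ deleted, keeping the values of $\alpha,\epsilon,\kappa,\rho$. In either case put
$$W=\mathcal L^*(e)/\alpha,\qquad p=A^Te/\alpha,\qquad G^0=e/\alpha+\mathcal L\big((I+W)^{-1}\big).$$
We call the matrix *regular*, with constant $C$, if:

- **R1.** $\|W\|\le C\alpha^{-1/2}$ and $\big|\alpha\|p\|^2/n-1\big|\le C\epsilon$.
- **R2.** $\|\mathcal L\mathcal L^*-I\|\le C\epsilon$.
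- **R3.** $\|A^T\mathrm{Diag}(d)A\|\le C(\|d\|_\infty+\|d\|\sqrt m/n)$ for all vectors $d$.
- **R4.** $\|G^0\|\le C\rho$ and $\|A^TG^0\|\le C\kappa\sqrt\alpha\,\rho$.

Note that R2 gives $\|\alpha W\|_F^2=(1+O(\epsilon))m$.

**Lemma 5.** *For a suitable constant, $A$ is regular w.h.p. If $A$ is regular, then so is every matrix obtained by deleting one row, with a larger constant.*

*Proof.* The bound on $W$ is the covariance estimate [21, Theorem 4.6.1]. The bound on $p$ follows from Chebyshev's inequality, since $\|A^Te\|^2$ has mean $m$ and variance at most $2m^2/n$.

The entries of $\mathcal L\mathcal L^*$ are $(a_i^Ta_j)^2-1/n$. By [3, Lemma 2.1], w.h.p. this matrix differs from its mean $(1-1/n)I$ by at most $C(1/n+\sqrt m/n+m/n^2)$ in norm. This gives R2.

By [21, Theorem 4.6.1] and a union bound, w.h.p. $\|A_J\|^2\le C(1+(j/n)\ln(3m/j))$ for all $j$ and all $J$ of size $j$. Given a unit vector $v$, arrange the numbers $(a_i^Tv)^2$ as $b_1\ge\dots\ge b_m$. Then $b_j\le C(1/j+\ln(3m/j)/n)$. With $k=\lceil n/\alpha\rceil$ we obtain
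$$\sum_{j\le k}b_j\le C,\qquad \sum_{j>k}b_j^2\le Cm/n^2 .$$
These two bounds give R3.

The first bound in R4 follows from R1, R2 and the identity
$$G^0=(I-\mathcal L\mathcal L^*)e/\alpha+\mathcal L\big(W^2(I+W)^{-1}\big).$$
The vector $G^0$ is unchanged when rows of $A$ change sign. Conditionally on the matrices $a_ia_i^T$, the mean of $\|A^TG^0\|^2$ is therefore $\|G^0\|^2$. Since $\kappa^2\alpha\to\infty$, Markov's inequality gives the second bound.

Deleting a row preserves R2 and R3. It changes $p$, and $W$ in Frobenius norm, by at most $1/\alpha$. It removes one bounded entry of $G^0$ and changes the rest by $O(1/\alpha)$ in norm, so it changes $A^TG^0$ by $O(1)$. Thus R1 and R4 persist. □

**Lemma 6.** *Let $a$ be uniform on the sphere, let $v\in\Re^n$, and let $X$ be symmetric with zero trace. Put $V=\|v\|^2/n+2\|X\|_F^2/n^2$.*

1. *For $\ell\ge1$, with probability at least $1-4\exp(-\ell)$,*
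$$|a^Tv|+|a^TXa|\le C\big(\sqrt{V\ell}+\|X\|\ell/n\big).$$
2. *If $V\to0$, $nV\to\infty$ and $\|X\|=o(nV)$, then for fixed $b>0$,*
$$V\ln\mathbb P(a^Tv+a^TXa>b)\to-b^2/2 .$$

*Proof.* The first statement combines the sub-Gaussian bound for $a^Tv$ with the Hanson–Wright inequality on the sphere [3, Lemma 3.2].

For the second, take $X=\mathrm{Diag}(\mu)$ and $a=g/\|g\|$ with $g\sim N(0,I/n)$. For fixed $\lambda$ and $\gamma=\lambda/V$,
$$\ln\mathbb E\exp\big(\gamma(g^Tv+g^TXg)\big)=\sum_k\Big[\frac{\gamma^2v_k^2}{2(n-2\gamma\mu_k)}-\frac12\ln\Big(1-\frac{2\gamma\mu_k}n\Big)\Big]=(1+o(1))\frac{\lambda^2}{2V}.$$
The Gärtner–Ellis theorem [7] gives the claim with $g$ in place of $a$.

Let $\eta=(nV)^{-1/4}$. Outside an event of probability $C\exp(-c\eta^{-1/2}/V)$ we have $\big|\|g\|-1\big|\le\eta$ and, by the first statement, $|a^Tv|+|a^TXa|\le C\eta^{-1/2}$. The expressions for $g$ and $a$ then differ by $O(\sqrt\eta)$. The excluded event is negligible on the scale $1/V$, so the claim holds for $a$. □

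### 4.3 Contraction

We measure pairs by $|(w,x)|=\|w\|+\sqrt\alpha\|x\|$. Let $\mathcal B_K$ be the ball of radius $K\rho$ about $(e/\alpha,0)$.

**Lemma 7.** *Let $A$ be regular, with $m$ or $m-1$ rows, let $K$ be fixed, and let $n$ be large. Then $G$, $\sqrt\alpha\,\tilde x$ and $w^+$ are well defined and $C\kappa$-Lipschitz on $\mathcal B_K$, where $C$ may depend on $K$. The iterates converge to a fixed point in $\mathcal B_C$. At that point, with $R=M^{-1}-I+W$,*
$$\|R\|\le C\kappa,\qquad\|R\|_F\le C\rho,\qquad\|2\alpha x+p\|\le C\kappa\epsilon\sqrt n,\qquad|\alpha\tau-1|\le C\epsilon. \tag{12}$$

*Proof.* By R1, $\|B^TB/\alpha-I\|\le C\alpha^{-1/2}$. On $\mathcal B_K$ we have $\|y-e/\alpha\|\le K\rho$, $\|y-e/\alpha\|_\infty\le\kappa$, and $\|y\|,\|t\|\le C\sqrt{n/\alpha}$. Since
$$M=I+W+\mathcal L^*(y-e/\alpha)+(y^Tt/n)I,$$
R1 and R3 give $\|M-I\|\le C\kappa$.

Take two points of $\mathcal B_K$ at distance $d$, and denote differences by $\partial$. The last display and R2 give $\|\partial M\|_F\le Cd$. Hence $\|\partial(M^{-1})+\partial M\|_F\le C\kappa d$. Since $\mathcal L(I)=0$,
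$$\partial G=(I-\mathcal L\mathcal L^*)\partial y+\mathcal L\big(\partial(M^{-1})+\partial M\big)-\partial(t\circ t).$$
Each term has norm at most $C\kappa d$, and so does $\partial(y\circ t)$.

An entry of $w-y$ is nonzero only if $|w_i-1/\alpha|\ge1/\alpha$. Thus $\partial(w-y)$, which has norm at most $d$, is supported on a set $J$ of size at most $2K^2\epsilon^2m$. By R3, $\|B_J\|^2\le C(1+\epsilon\alpha)\le C\kappa^2\alpha$. Altogether,
$$\|B^T\partial(w-u-G)\|\le C\kappa\sqrt\alpha\,d ,$$
and the Lipschitz bounds follow.

At the starting point $w=u=e/\alpha$, $M=I+W$ and $G=G^0$. Put $\tilde x^0=(0,\sqrt n/\alpha)$, so that $B\tilde x^0=e/\alpha$. The first iterate satisfies
$$B^TB(\tilde x^1-\tilde x^0)=\big(-p,\ O(\sqrt n/m)\big)-B^TG^0 .$$
The right side has norm at most $C\sqrt\alpha\rho$. So the first step has length at most $C_0\rho$, with $C_0$ independent of $K$. The iteration is therefore a contraction of $\mathcal B_{2C_0}$ into itself.

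The same equation and R4 give the last two bounds of (12) for $\tilde x^1$. They pass to the fixed point, because $\|\tilde x-\tilde x^1\|\le C\kappa\rho/\sqrt\alpha$. The first two bounds follow from $\|M-I\|\le C\kappa$, $\|M-I-W\|_F\le C\rho$ and $\|W^2\|_F\le C\rho$. □

### 4.4 The Individual Multipliers

Lemma 7 controls the fixed point only in Euclidean norm. We reach its individual entries by deleting one row at a time.

**Lemma 8.** *Let $(w,x)$ be the fixed point for $A$. Fix $i$, and let $1\le\ell\le4\ln n$. The probability that $A$ is regular and one of the bounds*
$$|w_i|+|a_i^Tx|\le C\epsilon,\qquad|\alpha w_i-1+\xi_i|\le C\kappa(1+\epsilon^2\ell)$$
*fails is at most $8\exp(-\ell)$.*

*Proof.* Primes refer to the matrix without row $i$ and to its fixed point. Condition on that matrix, which we may assume regular by Lemma 5. The vector $a_i$ remains uniform, and $\xi_i=a_i^Tp'+\alpha a_i^TW'a_i$.

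Put $\vartheta=1+\epsilon\sqrt\ell+\alpha\ell/n$. Then $\vartheta\le2(1+\epsilon^2\ell)$. By (10) we have $\sqrt\ell\le2\alpha$, so also $\vartheta/\alpha\le C\epsilon$.

Let $R_0$ be the trace-free part of $R'$. Apply Lemma 6(1) to the pairs $(p',\alpha W')$ and $(2\alpha x'+p',\alpha R_0)$. For the first pair the bound is at most $C\vartheta$. For the second it is at most $C\kappa\vartheta$, by (12) and $\alpha\rho/n\le\epsilon^2$. Suppose both bounds hold. Then $|\xi_i|\le C\vartheta$ and $|a_i^Tx'|\le C\vartheta/\alpha\le C\epsilon<\kappa$. The number
$$\omega=a_i^T(M')^{-1}a_i-\mathrm{tr}\big((M')^{-1}\big)/n-(a_i^Tx')^2+2a_i^Tx'+\tau'$$
therefore satisfies
$$|\alpha\omega-1+\xi_i|\le C\kappa\vartheta,\qquad|\omega|\le C\vartheta/\alpha\le C\epsilon. \tag{13}$$

Let $\bar w$ and $\hat w$ be $w'$ with $0$ and $\omega$, respectively, inserted in position $i$. Consider the full algorithm at $(\bar w,x')$ and at $(\hat w,x')$. Both points lie in $\mathcal B_C$.

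At the first point $M=M'$. So (11) for the smaller system and the definition of $\omega$ give $\hat w=\bar G+B\tilde x'$. At the second point $B^T\hat u=(0,\sqrt n)+\hat u_ib_i$, where $b_i^T$ is row $i$ of $B$ and $|\hat u_i|\le2|\omega|$. Step 3 at the second point thus reads
$$B^TB(\tilde x-\tilde x')=B^T(\bar G-\hat G)-\hat u_ib_i .$$
By Lemma 7, $\|\bar G-\hat G\|\le C\kappa|\omega|$. Hence one iteration moves $(\hat w,x')$ by at most $C\kappa|\omega|$. By the Lipschitz bound, $(\hat w,x')$ is within $C\kappa|\omega|$ of the fixed point. In particular,
$$|w_i-\omega|+|a_i^T(x-x')|\le C\kappa|\omega| .$$
Together with (13), this proves the lemma. □

*Proof of Theorem 3.* Apply Lemma 8 with $\ell=2\ln m$ to every $i$. W.h.p. the fixed point has $y=w_+$ and $t=Ax$. Put $s=e-Ax>0$, so that $u=y\circ s$. By (11), $M=A^TYA$, and for some scalar $\beta$,
$$w_i-y_i=h_i(y)^2-s_i^2+\beta\qquad(i=1,\dots,m).$$
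Multiply by $y_i$ and sum. The left side vanishes, while $\sum_iy_ih_i(y)^2=n$ and $\sum_iy_is_i^2=u^T(e-Ax)=n$. Hence $\beta=0$, and $s_i^2-h_i(y)^2=(w_i)_-$.

It follows that $(x,y,s-h(y))$ solves (1). Thus $x=x^*$, $w_+=y^*$, and facet $i$ is missed exactly when $w_i<0$. The rate follows from Lemma 7, because clipping is nonexpansive and $\rho=o(\sqrt n)$. □

*Proof of Theorem 2.* Statement 1 follows from the same application of Lemma 8.

Fix a small $\eta>0$, and call $i$ *exceptional* if $|\alpha w_i-1+\xi_i|\ge\eta$. Apply Lemma 8 with $\ell=\min(2/\epsilon^2,2\ln m)$. By Markov's inequality, w.h.p. at most $m\exp(-1/\epsilon^2)$ indices are exceptional. (When $\ell=2\ln m$, w.h.p. there are none.)

Any other index with $w_i\le0$ has $\xi_i>1-\eta$. Condition on a regular matrix of the remaining rows. By R1 and R2, Lemma 6(2) applies to $(p',\alpha W')$ with $V=(1+o(1))\epsilon^2$, since $\|\alpha W'\|\le C\sqrt\alpha=o(n\epsilon^2)$. The conditional probability that $\xi_i>1-\eta$ is therefore
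$$\exp\big(-((1-\eta)^2+o(1))/(2\epsilon^2)\big),$$
uniformly over such matrices. For small $\eta$, Markov's inequality gives statement 2.

For statement 3, let $\theta=\eta^2/4$, and let $J$ consist of the first $\lfloor\theta m\rfloor$ indices. For $i\in J$ write $\xi_i=\xi_i^{\rm out}+\xi_i^{\rm in}$, according to whether the summation index lies outside or inside $J$. The proof of Lemma 5 gives R1 and R2 w.h.p. for each of the two blocks of rows, with its own row count, and also after one row is deleted. Thus Lemma 6(2) applies to $\xi_i^{\rm out}$ with $V\sim(1-\theta)\epsilon^2$, and to $-\xi_i^{\rm in}$ with $V\sim\theta\epsilon^2$.

Given the rows outside $J$, the events $\xi_i^{\rm out}>1+2\eta$ for $i\in J$ are independent. Their common probability is
$$\exp\Big(-\frac{(1+2\eta)^2+o(1)}{2(1-\theta)\epsilon^2}\Big).$$
For small $\eta$ the expected number of these events tends to infinity. By Chebyshev's inequality, w.h.p. at least $m\exp(-(1+\delta/2)/(2\epsilon^2))$ of them occur.

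The event $\xi_i^{\rm in}<-\eta$ has conditional probability $\exp(-(2+o(1))/\epsilon^2)$. So w.h.p. it occurs for at most $m\exp(-1/\epsilon^2)$ indices. Discard those indices and the exceptional ones. At least $m\exp(-(1+\delta)/(2\epsilon^2))$ indices remain, and each has $\xi_i>1+\eta$ and hence $w_i<0$. □

## 5 Concluding Remarks

We set out to describe the solution of the Zhang–Gao system on random polytopes. In both ranges studied, more than half of the multipliers are positive w.h.p., and between the two thresholds all of them are. Discarding inactive inequalities can therefore save at most a constant factor in the order of the Newton system. In the range (10), however, $\mathcal L\mathcal L^*$ is close to the identity, and Algorithm 1 uses this to avoid the $m\times m$ system.

Our results do not cover ratios $m/n$ that tend to infinity more slowly than $\sqrt{\ln n}$, or values of $m$ of order $n^2$ and beyond. They are asymptotic, the constants have not been optimized, and we have not tested Algorithm 1 numerically. It remains open whether Theorem 1 has an analogue for the sparse, box-constrained test problems of [23].
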